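# Iteration Complexity of Path-Following Resource Allocation for Federated Learning in Wireless IoT Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Resource allocation for wireless federated learning (FL) is often computed by path-following, which solves a sequence of inner convex approximations and usually comes with only a local, asymptotic guarantee. We ask how many such programs the algorithm of Nguyen *et al.* needs to approach the global optimum. We assume a positive signal-to-noise ratio (SNR) floor, a feasible starting point and exact subproblem solutions. For completion time without energy budgets, every iteration removes a fixed fraction of the optimality gap. This fraction depends only on the range of feasible SNRs, and not on the number of user equipments (UEs). For either time or energy, relative error $\varepsilon$ is reached in $\mathcal O(1/\varepsilon)$ iterations whenever the energy budgets can be met strictly. Two-UE instances require $\Omega(1/\varepsilon)$ iterations, both for energy minimization and for synchronous time minimization with a binding budget. Without strict feasibility, the algorithm can stall. Finally, we apply the same approximations to the time–bandwidth product and the energy of each link. The resulting second-order cone iteration converges linearly for both objectives, with no strict feasibility condition.**

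***Index Terms*—Federated learning, hidden convexity, inner approximation, iteration complexity, resource allocation.**

## I. Introduction

In each round of wireless FL, a base station (BS) assigns bandwidth, transmit power and processor frequency to the selected UEs. Nguyen *et al.* [1] formulate this task as a nonconvex program that minimizes either energy or completion time. Their path-following algorithm replaces two nonconvex constraints per link by convex inner approximations, solves the resulting program, and repeats.

Their complexity analysis gives the cost of one iteration. The number of iterations is only observed, at about six for ten UEs, and the solution is claimed to be locally optimal. Since the allocation is recomputed in every round, it matters whether this number grows with the size of the network or the required accuracy.

### A. Review of Related Literature

The inner approximation (IA) framework is due to Marks and Wright [2]. Its standard guarantee is convergence to a Karush–Kuhn–Tucker point under a constraint qualification [2], [3], and this is the guarantee invoked for wireless FL in [1], [4]. The rate approximation in [1] comes from [5].

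Several quantitative results are available for related methods. Bolte and Pauwels [6] obtain rates governed by a Łojasiewicz exponent. Facchinei *et al.* [7] bound the iterations needed for approximate stationarity. The moving balls method [8] is an IA scheme with quadratic models, whose analysis depends on smoothness constants.

In another direction, convexity after a change of variables gives global guarantees. Weber and Sra [9] prove sublinear rates for the convex–concave procedure under geodesic convexity. Fatkhullin *et al.* treat gradient methods under hidden convexity [10] and functional constraints [11]. Without additional strong convexity, their bounds are polynomial in $1/\varepsilon$. These works are the closest to ours, but they do not cover the iteration of [1] or give a linear rate determined by the SNR range alone.

We use three known ideas. Convex reformulations of related bandwidth and time allocation problems are familiar, see, e.g., [12]. Monomial bounds come from geometric programming [13]. Comparing an iterate with a contracted copy of the feasible set is the basis of Frank–Wolfe and contracting-point methods [14].

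### B. Motivation and Main Contributions

We address the following question: *How many convex programs does path-following need to come within a factor $1+\varepsilon$ of the global optimum?* Under the three assumptions in the abstract, our contributions are as follows.

- We show that the approximations of [1] allow every link to move a fixed fraction of the way toward any feasible target. There is no loss in bandwidth, power or time, and a second-order loss in energy. The statement concerns one link, so the fraction does not depend on the number of UEs.
- We deduce global convergence in $\mathcal O(1/\varepsilon)$ iterations when the energy budgets can be met strictly. Convergence is linear for time minimization if an optimal allocation leaves slack in all energy budgets.
- We propose a rescaled algorithm that has no energy loss. It needs $\mathcal O(\log(1/\varepsilon))$ second-order cone programs (SOCPs) for both objectives.
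- We give two-UE instances on which the original algorithm, with its own initialization, needs $\Omega(1/\varepsilon)$ iterations, and one on which it stalls. The rescaling is therefore an exponential improvement in the worst case.

### C. Paper Organization and Mathematical Notation

Section II states the problem and the algorithm of [1]. Section III gives the upper bounds, Section IV the rescaled algorithm, and Section V the lower bounds. Section VI concludes. A superscript $0$ marks the point at which an approximation is formed, and a bar marks a comparison point. Numbered references to [1] use its own equation numbers.

## II. Preliminaries and Definitions

### A. System Model

The BS serves $K$ UEs by frequency-division multiple access. Each UE $k$ has a downlink $(k,\mathtt{dl})$ and an uplink $(k,\mathtt{ul})$. The *state* of a link consists of a bandwidth share $b$, a power $P$, a duration $t$ and a design SNR $\gamma$, all positive. It must satisfy

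$$
bt\ln(1+\gamma)\ge s,\qquad \gamma^{\min}\le\gamma\le hP/b. \tag{1}
$$

Here $s=\mathtt S\ln 2/B$ for a model of $\mathtt S$ bits and total bandwidth $B$, and $\gamma^{\min}>0$. The link constant $h>0$ collects the large-scale fading, noise and outage margin. Its particular form is irrelevant below.

UE $k$ computes for a time $c_k$, which determines its processor frequency. With a hardware constant $\zeta_k\ge0$, its energy consumption is

$$
W_k=P_{k,\mathtt{ul}}\,t_{k,\mathtt{ul}}+\zeta_k/c_k^2. \tag{2}
$$

The synchronous and asynchronous round times are

$$
\begin{aligned}
T^{\rm Syn}&=\max_k t_{k,\mathtt{dl}}+\max_k c_k+\max_k t_{k,\mathtt{ul}},\\
T^{\rm Asyn}&=\max_k\,(t_{k,\mathtt{dl}}+c_k+t_{k,\mathtt{ul}}).
\end{aligned}\tag{3}
$$

### B. Problem Formulation

An *allocation* $\mathbf x$ lists all link states and computing times. For $\eta\in\{0,1\}$ and ${\rm X}\in\{\rm Syn,Asyn\}$, problem (32) of [1] reads

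$$
\begin{aligned}
\min_{\mathbf x}\quad & f(\mathbf x)=\eta\sum_kW_k+(1-\eta)T^{\rm X}\\
\text{s.t.}\quad & (1)\text{ on every link},\\
&\sum_k b_{k,\mathtt{dl}}\le1,\quad \sum_k b_{k,\mathtt{ul}}\le1,\quad \sum_kP_{k,\mathtt{dl}}\le P_{\mathtt{BS}},\\
&P_{k,\mathtt{ul}}\le P_k^{\max},\quad 0<c_k^{\min}\le c_k\le c_k^{\max},\quad\forall k,\\
&t_{k,\mathtt{dl}}+c_k+t_{k,\mathtt{ul}}\le\mathcal T_{\max},\quad W_k\le\mathcal E_{\max},\quad\forall k.
\end{aligned}\tag{4}
$$

We allow $\mathcal E_{\max}=\infty$ and denote the optimal value by $f^*>0$. Apart from (1), the objective and constraints are convex in the $c_k$ and the link quantities $(b,P,t,Pt)$, and nondecreasing in the latter.

**Definition 1.** *A feasible allocation has energy margin $\sigma\in(0,1]$ if $W_k\le(1-\sigma)\mathcal E_{\max}$ for all $k$. If $\mathcal E_{\max}=\infty$, every feasible allocation has margin one.*

### C. Review of the Path-Following Algorithm

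Given a state satisfying (1), let $a=a(\gamma^0)$, where

$$
a(\gamma)=\frac{\gamma}{(1+\gamma)\ln(1+\gamma)}.
$$

Inequalities (33) and (35) of [1], together with the SNR floor, are

$$
\frac{s}{t\,b^0\ln(1+\gamma^0)}\le 2-\frac{b^0}{b}+a\Big(1-\frac{\gamma^0}{\gamma}\Big), \tag{5a}
$$

$$
\frac{b^0\gamma}{hP^0}\le 2\sqrt{\frac{P}{P^0}}-\frac b{b^0},\qquad \gamma\ge\gamma^{\min}. \tag{5b}
$$

They imply (1) [1], [5], and the reference state satisfies them.

Algorithm 2 of [1], which we call PF, starts from a feasible $\mathbf x_0$. It takes $\mathbf x_{n+1}$ to be any minimizer of (4) with (1) replaced by (5), formed at $\mathbf x_n$. This subproblem is convex in $(b,\sqrt P,1/t,\gamma,c)$. All iterates are feasible, and $f_n=f(\mathbf x_n)$ is nonincreasing. We measure progress by the relative gap

$$
\Delta_n=f_n/f^*-1.
$$

**Definition 2.** *Let $\gamma^{\max}$ be the largest design SNR in any feasible allocation, and put*

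$$
\chi=1+\frac1{\gamma^{\min}},\qquad \Lambda=\ln\frac{\gamma^{\max}}{\gamma^{\min}},\qquad H=20\chi\,(3+12\chi+\Lambda). \tag{6}
$$

From (1) and $\ln(1+\gamma)\le\sqrt\gamma$, every feasible link has $\gamma\le(hP\mathcal T_{\max}/s)^2$. Thus $H$ is bounded by single-link data, independently of $K$. For a floor of at least 0 dB, as in the experiments of [1], $H=\mathcal O(1+\Lambda)$.

## III. Convergence Analysis

### A. Structural Properties

**Lemma 1.** *After eliminating $\gamma$, problem (4) is convex in $(u,v,t,c)$, where $u=\sqrt{bt}$ and $v=\sqrt{Pt}$ on each link.*

*Proof:* Some $\gamma$ satisfies (1) exactly when

$$
\sqrt h\,v\ge\sqrt{\gamma^{\min}}\,u,\qquad hv^2\ge u^2(e^{s/u^2}-1)=\sum_{j\ge1}\frac{s^ju^{2-2j}}{j!}.
$$

The series is a sum of log-convex functions of $u$, so its square root is convex. The quantities $b=u^2/t$, $P=v^2/t$ and $Pt=v^2$ are also convex. ∎

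A general convex solver can therefore be applied to (4). However, Lemma 1 gives no rate for PF, which searches only inside (5). We need to know how much of the feasible set (5) retains.

A special case suggests the answer. Freeze $\gamma=\gamma^0$, ignore power, and suppose that the reference state meets the rate constraint with equality. Then (1) is $bt\ge b^0t^0$, while (5a) is $b^0/b+t^0/t\le2$. The identity

$$
\frac{2}{1+\lambda}+\frac{2}{1+1/\lambda}=2,\qquad\lambda>0,
$$

shows that the second region is exactly the first one shrunk by half toward $(b^0,t^0)$. The next lemma extends this observation to the complete link.

**Lemma 2.** *Let a reference state and a target state satisfy (1), with $\bar\gamma\le e^\Lambda\gamma^0$. For every $0<\theta\le1/H$, there is a state satisfying (5) such that*

$$
\sqrt b\le(1-\theta)\sqrt{b^0}+\theta\sqrt{\bar b},\qquad \sqrt P\le(1-\theta)\sqrt{P^0}+\theta\sqrt{\bar P}, \tag{7a}
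$$

$$
t\le(1-\theta)t^0+\theta\bar t, \tag{7b}
$$

$$
Pt\le(1-\theta)P^0t^0+\theta\bar P\bar t+H^2\theta^2P^0t^0. \tag{7c}
$$

*Proof:* We replace a distant target by one at bounded logarithmic distance. We then take a corrected step toward it, and absorb the approximation error in the gap between arithmetic and geometric means. The details are in Appendix A. ∎

The lemma places no restriction on the ratios $\bar b/b^0$, $\bar P/P^0$ or $\bar t/t^0$. Consequently, no distance to the optimum appears in the contraction factors below.

### B. Main Results

**Theorem 1.** *Suppose that some feasible allocation $\bar{\mathbf x}$ has energy margin $\sigma>0$, and let*

$$
M=\eta+\frac{f(\bar{\mathbf x})/f^*-1}{\sigma}.
$$

*For either objective, either communication mode and $0<\varepsilon<\Delta_0$, PF satisfies $\Delta_n\le\varepsilon$ whenever*

$$
n>\frac{8H^2}{\sigma}\ln\frac{\Delta_0}{\varepsilon}+\frac{16H^2M}{\varepsilon}. \tag{8}
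$$

**Theorem 2.** *Consider time minimization, $\eta=0$, in either mode.*

1. *If $\mathcal E_{\max}=\infty$, PF satisfies $\Delta_{n+1}\le(1-1/H)\Delta_n$ for all $n$.*
2. *If some optimal allocation has energy margin $\sigma>0$, PF satisfies $\Delta_{n+1}\le(1-\sigma/H^2)\Delta_n$ for all $n$.*

*Proof of Theorems 1 and 2:* We apply Lemma 2 to all links with a common $\theta$. The margin pays for the last term of (7c). See Appendix B. ∎

**Remark 1.** *A one-step guarantee must deteriorate with the logarithm of the SNR. Take one UE with $h=1$, $\eta=0$, fixed computing time, no energy budget and both power budgets equal to $(1+\Gamma)^2-1$. Start both links at $b=1$ and $P=\gamma=\Gamma\ge\gamma^{\min}$, with their shortest durations. The optimum halves both durations, whereas (5a) forces $t\ge t^0/(1+a)$. The first iteration thus removes at most a fraction $2/\ln(1+\Gamma)$ of $\Delta_0$.*

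## IV. Proposed Rescaled Path-Following Algorithm

Multiplying $b$ and $P$ by a common factor and dividing $t$ by it changes neither the SNR nor the energy of a link. The approximations (5) do not share this invariance. They charge energy for such a move, and a link at the SNR floor cannot recover the charge by lowering its SNR.

We therefore apply (5) to the invariant quantities $u^2=bt$ and $v^2=Pt$. Replacing $(b,P,t)$ by $(u^2,v^2,1)$ gives

$$
\begin{gathered}
\frac{s}{(u^0)^2\ln(1+\gamma^0)}\le2-\frac{(u^0)^2}{u^2}+a\Big(1-\frac{\gamma^0}{\gamma}\Big),\\
\frac{(u^0)^2\gamma}{h(v^0)^2}\le\frac{2v}{v^0}-\frac{u^2}{(u^0)^2},\qquad\gamma\ge\gamma^{\min}.
\end{gathered}\tag{9}
$$

> **Algorithm 1: Rescaled Path-Following for (4)**
>
> **Initialization:** Take a feasible allocation and compute $(u,v,\gamma)$ on each link.
>
> 1. Form (9) at the current values of $(u,v,\gamma)$.
> 2. Solve (4) in the variables $(u,v,t,\gamma,c)$, with (1) replaced by (9), and with $b=u^2/t$, $P=v^2/t$ and $Pt=v^2$.
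> 3. Adopt the solution as the current allocation and return to Step 1.

Constraints (9) imply (1), so all iterates are feasible. Step 2 is an SOCP with $\mathcal O(K)$ variables and cones of constant size.

**Theorem 3.** *For either objective, either mode and any feasible starting point, Algorithm 1 satisfies*

$$
\Delta_{n+1}\le(1-1/H)\,\Delta_n. \tag{10}
$$

*Hence $\Delta_n\le\varepsilon$ for $n\ge H\ln(\Delta_0/\varepsilon)$. No energy margin is required.*

*Proof:* Let $\bar{\mathbf x}$ be optimal and set $\theta=1/H$. On each link, the states $((u^0)^2,(v^0)^2,1,\gamma^0)$ and $(\bar u^2,\bar v^2,1,\bar\gamma)$ satisfy (1). Apply Lemma 2 to them. By (7b) the resulting duration is at most one, so we obtain $(u,v,\gamma)$ satisfying (9) with

$$
u\le(1-\theta)u^0+\theta\bar u,\qquad v\le(1-\theta)v^0+\theta\bar v.
$$

Interpolate the actual durations and computing times with the same $\theta$. The functions $u^2/t$, $v^2/t$ and $v^2$ are convex, and nondecreasing in $u$ and $v$. Hence each of $b$, $P$, $t$ and $Pt$ is at most the corresponding convex combination.

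This allocation is feasible in Step 2 and has objective value at most $(1-\theta)f_n+\theta f^*$. ∎

**Remark 2.** *The proof uses only the convexity and monotonicity stated after (4). Provided that the optima are attained, (10) also holds for any other objective and constraints with these properties. Examples are weighted sums of time and energy, or an energy budget shared by several rounds.*

## V. Worst-Case Instances

The initialization of [1] sets $b=1/K$, $\gamma=\gamma^{\min}$ and $P=b\gamma/h$ on every link. The next result shows that the $1/\varepsilon$ term and the margin assumption in Theorem 1 are both needed.

**Theorem 4.** *Let $K=2$ and $\gamma^{\min}=1$, and run PF from this initialization with any choice among subproblem minimizers. There is an absolute constant $c_0>0$ such that, for every $0<\varepsilon\le1/500$, each of the following classes contains an instance with $\Delta_n>\varepsilon$ for all $n\le c_0/\varepsilon$:*

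1. *energy minimization, where $H$ is bounded by an absolute constant and an optimal allocation has margin $1/2$;*
2. *synchronous time minimization, where $H=\mathcal O(\ln(1/\varepsilon))$ and some allocation with objective value at most $3f^*$ has margin $3/8$.*

*There is also a feasible instance of asynchronous time minimization, with no positive margin, for which $f_n\ge12$ for all $n$ and $f^*\le35/3$.*

*Proof:* In the first two instances, changing an uplink bandwidth by $d$ in one iteration requires a relative decrease of order $d^2$ in the objective. The initial gap is $\mathcal O(\varepsilon)$, yet this bandwidth must change by a constant. In the third instance it cannot change at all. See Appendix C. ∎

On the first family, PF has worst-case complexity $\Theta(1/\varepsilon)$. Since $\Delta_0=\mathcal O(\varepsilon)$ there, Algorithm 1 reaches the same accuracy in a number of iterations bounded independently of $\varepsilon$.

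## VI. Conclusion

The speed of path-following is decided by the role of energy. When time is minimized and the budgets are slack at an optimum, the gap contracts at a rate set by the SNR range and the slack. When energy is minimized or a budget binds, order $1/\varepsilon$ iterations can be necessary. They suffice if the budgets can be met strictly. Approximating the scale-invariant quantities of each link restores linear convergence in all cases.

Our constants are conservative and do not predict the six iterations observed in [1], and we report no simulations. Finding the best contraction factor and treating links that interfere with one another remain open.

## Appendix A: Proof of Lemma 2

With $q=\gamma/(1+\gamma)$, we have $1/a(\gamma)=\sum_{j\ge0}q^j/(j+1)$. Thus $a(\gamma)$ is decreasing and at most $1-q/2$. In particular,

$$
\omega:=1-a\ge\frac1{2\chi}.
$$

Since $a(\gamma)$ is the derivative of $\ln\ln(1+\gamma)$ with respect to $\ln\gamma$, concavity gives

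$$
\ln(1+\bar\gamma)\le(\bar\gamma/\gamma^0)^a\ln(1+\gamma^0). \tag{A.1}
$$

Constraints (5) do not involve $t^0$, and the bounds (7) are nondecreasing in $t^0$. We may therefore assume $b^0t^0\ln(1+\gamma^0)=s$. Measure bandwidth, power and time in units of $b^0$, $P^0$ and $t^0$, and put

$$
g=\frac{\gamma}{\gamma^0},\qquad r=\sqrt{\frac{b^0\gamma^0}{hP^0}}\in(0,1].
$$

Then (5) becomes

$$
\frac1t\le2-\frac1b+a\Big(1-\frac1g\Big),\qquad \sqrt P\ge\frac{b+r^2g}{2},\qquad g\gamma^0\ge\gamma^{\min}. \tag{A.2}
$$

Define

$$
\bar\beta=\ln\bar b,\qquad\bar y=\ln(\bar\gamma/\gamma^0)\le\Lambda,\qquad\bar p=\bar\beta+\bar y,\qquad\bar\tau=-\bar\beta-a\bar y.
$$

By (1) and (A.1),

$$
\bar P\ge r^2e^{\bar p},\qquad\bar t\ge e^{\bar\tau},\qquad\bar P\bar t\ge r^2e^{\omega\bar y}. \tag{A.3}
$$

Let $U=12\chi$ and $R=3+U+\Lambda\ge15$. Then $H=20\chi R$, so $10\chi\theta R\le1/2$ and $\theta R\le1/20$.

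*1) A bounded target.* Write $z^\sharp=\max\{\bar z,-3\}$ for $z\in\{\beta,p,\tau\}$. Set $y=\max\{\bar y,-U\}$ and consider

$$
I=\big[-ay-\tau^\sharp,\ \min\{\beta^\sharp,\ p^\sharp-y\}\big].
$$

This interval is nonempty. If $y=\bar y$, it contains $\bar\beta$. Otherwise $y=-U>\bar y$, and its left endpoint satisfies both

$$
aU-\tau^\sharp\le aU+\bar\beta+a\bar y\le\beta^\sharp
\quad\text{and}\quad
aU-\tau^\sharp\le aU+3\le U-3\le p^\sharp-y,
$$

where we used $\omega U\ge6$.

Let $\beta$ be the point of $I$ nearest to zero, and put $p=\beta+y$ and $\tau=-\beta-ay$. The endpoints of $I$ give

$$
-3-\max\{y,0\}\le\beta\le3+a\max\{-y,0\}.
$$

It follows that

$$
z\le z^\sharp,\qquad|z|\le3+|y|\le R,\qquad z\in\{\beta,p,\tau\}. \tag{A.4}
$$

*2) The step.* Define $\xi(z)=z+10\chi\theta z^2$. On $[-R,R]$ we have $|\xi(z)|\le\frac32|z|$ and $0\le\xi'(z)\le2$. We claim that

$$
\xi(z)\le2(e^{\bar z/2}-1),\qquad z\in\{\beta,p,\tau\}. \tag{A.5}
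$$

The inequality $e^w\ge1+w+w^2/(2+|w|)$ and the bound $10\chi\theta\le1/(2R)\le1/(4+R)$ imply

$$
\xi(z)\le z+\frac{z^2}{4+|z|}\le2(e^{z/2}-1).
$$

This proves (A.5) when $z\le\bar z$. Otherwise (A.4) gives $z\le-3$, and then $\xi(z)\le\xi(-3)<-2$.

Now choose

$$
b=1+\theta\xi(\beta),\quad g=1+\theta\big(\xi(p)-\xi(\beta)\big),\quad t=\frac1{1-\theta\tau},\quad\sqrt P=\frac{b+r^2g}2.
$$

The numbers $b$, $g$ and $t$ all lie in $[0.9,1.1]$.

*3) Feasibility.* If $y\ge0$, then $g\ge1$. If $y<0$, then

$$
g\ge1-2\theta|y|\ge\frac1{1+|y|}\ge e^y\ge e^{\bar y}.
$$

The SNR floor holds in both cases.

For the rate constraint, let $Q=\omega\xi(\beta)^2+a\xi(p)^2$. Clearly $\xi(\beta)^2\le Q/\omega$, and the Cauchy–Schwarz inequality gives $a(\xi(p)-\xi(\beta))^2\le Q/\omega$. For $w\ge0.9$ we have $1-1/w\ge(w-1)-\frac{10}9(w-1)^2$. Hence

$$
\begin{aligned}
2-\frac1b+a\Big(1-\frac1g\Big)
&\ge1+\theta\big(\omega\xi(\beta)+a\xi(p)\big)-\frac{20\theta^2}{9\omega}Q\\
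&\ge1-\theta\tau+\Big(10\chi-\frac5\omega\Big)\theta^2(\omega\beta^2+ap^2)\ \ge\ \frac1t.
\end{aligned}
$$

Here we used $\omega\beta+ap=-\tau$ and $Q\le\frac94(\omega\beta^2+ap^2)$. Thus (A.2) holds.

*4) Bandwidth, time and power.* By (A.5),

$$
\sqrt b\le1+\tfrac12\theta\xi(\beta)\le1-\theta+\theta\sqrt{\bar b},
$$

$$
t\le1+\theta\xi(\tau)\le1+2\theta(e^{\bar\tau/2}-1)\le1-\theta+\theta e^{\bar\tau}.
$$

In view of (A.3), the second line proves (7b), and the power bound follows from

$$
\frac{b+r^2g}{2}\le1-\theta+\theta re^{\bar p/2}.
$$

The left side is convex in $r$ and the right side is affine, so it suffices to check $r=0$ and $r=1$. At $r=0$ the inequality holds because $b\le1.1$. At $r=1$ it is (A.5) with $z=p$. This completes (7a).

*5) Energy.* By (A.3), it suffices to prove

$$
\frac{t(b+r^2g)^2}{4}\le1-\theta+\theta r^2e^{\omega\bar y}+H^2\theta^2.
$$

By convexity in $r^2$, we again check the endpoints, and $r=0$ is immediate. At $r=1$, using $p+\tau=\omega y$, the left side is

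$$
\frac{(1+\theta\xi(p)/2)^2}{1-\theta\tau}
\le\frac{1+\theta p+(10\chi+1)\theta^2R^2}{1-\theta\tau}
\le1+\theta\omega y+\frac{20}{19}(10\chi+2)\theta^2R^2.
$$

The last term is at most $H^2\theta^2$. Finally, $\omega y\le e^{\omega\bar y}-1$, because either $y=\bar y$ or $\omega y\le-6$. This proves (7c). ∎

## Appendix B: Proofs of Theorems 1 and 2

Let $\mathbf x'$ be feasible and $0<\theta\le1/H$. Apply Lemma 2 to every link, with reference $\mathbf x_n$ and target $\mathbf x'$, and interpolate the computing times with the same $\theta$.

Squaring (7a) shows that $b$ and $P$ are at most their convex combinations. The new allocation therefore meets every subproblem constraint, except possibly the energy budgets. Its energies satisfy

$$
W_k\le(1-\theta+H^2\theta^2)\,W_k(\mathbf x_n)+\theta W_k(\mathbf x').
$$

The budgets hold if $\mathcal E_{\max}=\infty$, or if $\mathbf x'$ has margin $H^2\theta$. In either case,

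$$
f_{n+1}\le(1-\theta)f_n+\theta f(\mathbf x')+\eta H^2\theta^2f_n. \tag{B.1}
$$

Taking $\eta=0$ and $\mathbf x'$ optimal proves Theorem 2, with $\theta=1/H$ in part 1 and $\theta=\sigma/H^2$ in part 2.

For Theorem 1, let $\theta\le\theta_1:=\sigma/(2H^2)$. In the variables of Lemma 1, mix an optimal allocation with $\bar{\mathbf x}$, giving the latter weight $\alpha=H^2\theta/\sigma$. The mixture $\mathbf x'$ is feasible and has margin $H^2\theta$, and

$$
f(\mathbf x')\le f^*+\alpha\big(f(\bar{\mathbf x})-f^*\big).
$$

Since $H^2\theta\le1/2$, inequality (B.1) yields

$$
\Delta_{n+1}\le(1-\theta/2)\Delta_n+H^2M\theta^2.
$$

Choose $\theta=\min\{\theta_1,\Delta_n/(4H^2M)\}$, with $\theta=\theta_1$ if $M=0$. Then $\Delta_{n+1}\le(1-\theta/4)\Delta_n$.

Each iteration thus either multiplies the gap by at most $1-\sigma/(8H^2)$, or increases its reciprocal by at least $1/(16H^2M)$. While the gap exceeds $\varepsilon$, the numbers of iterations of these two kinds are bounded by the two terms of (8). ∎

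## Appendix C: Proof of Theorem 4

All instances have $s=\ln2$ and $P_{\mathtt{BS}}=P_k^{\max}=1$. UE 1 has $h=1$ on both links, and UE 2 has $c_2=1$ and $\zeta_2=0$. Initially every link has $b=1/2$ and $t=2$. Let $\delta=50\varepsilon\le0.1$.

Below, $(b,P,t,\gamma)$ refers to the uplink of UE 1. Put $E=Pt$ and $\ell=\log_2(1+\gamma)\ge1$. By (1) and convexity in $\ell$,

$$
E\ge\frac{2^\ell-1}{\ell}\ge1+0.38(\ell-1), \tag{C.1}
$$

$$
t\ge\frac53-\frac53(\ell-1)\qquad\text{if } b\le0.6. \tag{C.2}
$$

The downlink of UE 1 always takes time at least one.

*1) A limit on the movement of $b$.* Let $b_n$ be the value of $b$ in $\mathbf x_n$, and put $d_n=(b_{n+1}-b_n)^2$. Both $\mathbf x_n$ and $\mathbf x_{n+1}$ are feasible for the subproblem formed at $\mathbf x_n$. Their midpoint in the variables $(b,\sqrt P,1/t,\gamma,c)$ is therefore feasible, with objective value at most $(f_n+f_{n+1})/2$.

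At this midpoint, (5a) has slack at least

$$
D=\frac12\Big(1+\frac{b_n}{b_{n+1}}\Big)-\frac{2b_n}{b_n+b_{n+1}}
=\frac{d_n}{2b_{n+1}(b_n+b_{n+1})}\ge\frac{d_n}4.
$$

The left side of (5a) is at most one at $\mathbf x_n$ and at most three at $\mathbf x_{n+1}$. It is thus at most two at the midpoint.

Shorten $t$ so that this left side increases by $D$. The allocation remains feasible, so its new energy $E'$ is at least one by (C.1). The energy saved is at least

$$
E'D/2\ge d_n/8. \tag{C.3}
$$

In both families below, (C.3) will give $\sum_nd_n\le40\delta$. The Cauchy–Schwarz inequality then implies

$$
b_n\le\tfrac12+\sqrt{40\delta n}\le0.6\qquad\text{for } n\le\frac1{4000\delta}. \tag{C.4}
$$

It then remains to show that $b\le0.6$ forces a relative gap greater than $\varepsilon$.

*2) Energy minimization.* Let UE 2 have $h=1$, and set

$$
\mathcal T_{\max}=13,\quad\mathcal E_{\max}=10,\quad c_1\in[1,13],\quad\zeta_1=100\delta.
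$$

With $c_1=9$ initially, $f_0=2+100\delta/81$, while $f^*\ge2$. By (C.3) and the optimality of $\mathbf x_{n+1}$, we have $d_n\le4(f_n-f_{n+1})$. Hence $\sum_nd_n\le5\delta$.

Give the UEs bandwidths $5/6$ and $1/6$ in both directions, at SNR one. This permits $c_1=10.6$, so $f^*\le2+0.89\delta$.

If $b\le0.6$, then (C.2) gives $c_1\le\frac{31}3+\frac53(\ell-1)$. The tangent bound for $1/c_1^2$ at $31/3$ gives

$$
\zeta_1/c_1^2\ge0.936\delta-0.31\delta(\ell-1).
$$

Together with (C.1), this implies $f\ge2+0.936\delta$. The relative gap exceeds $\delta/50=\varepsilon$.

In this family $H$ is bounded by an absolute constant, and $f^*<3$ gives the stated margin.

*3) Synchronous time minimization.* Let UE 2 have $h=7$, and set

$$
\mathcal T_{\max}=3/\delta,\quad\mathcal E_{\max}=2,\quad c_1\in[1,3/\delta],\quad\zeta_1=\delta^{-2}.
$$

The energy budget and (C.1) force

$$
c_1\ge\delta^{-1}(2-E)^{-1/2}\ge\delta^{-1}+1.9(\ell-1). \tag{C.5}
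$$

Start with $c_1=1/\delta$, so that $f_0=4+1/\delta$ and $f_0-f^*\le4$.

At the midpoint, spend the saving $d_n/8$ from (C.3) on computation. By (C.5), this shortens $c_1$, and hence $T^{\rm Syn}$, by at least

$$
\delta^{-1}\big(1-(1+d_n/8)^{-1/2}\big)\ge\frac{d_n}{20\delta}.
$$

Therefore $d_n\le10\delta(f_n-f_{n+1})$ and $\sum_nd_n\le40\delta$.

Let $T_{\mathtt{dl}}\le2$ be the shortest possible downlink phase. Uplink bandwidths $(3/4,1/4)$ and SNRs $(1,7)$ give

$$
f^*\le T_{\mathtt{dl}}+1/\delta+4/3.
$$

If $b\le0.6$, then (C.2) and (C.5) give $f\ge T_{\mathtt{dl}}+1/\delta+5/3$. The relative gap is at least $\delta/4>\varepsilon$.

The initial link states with $c_1=2/\delta$ have margin $3/8$ and objective value at most $3f^*$. The bound after Definition 2 gives $H=\mathcal O(\ln(1/\varepsilon))$. By (C.4), both families satisfy the theorem with $c_0=1/200000$.

*4) Stalling.* Minimize $T^{\rm Asyn}$ with $h=1$ on all links and

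$$
\mathcal T_{\max}=13,\quad\mathcal E_{\max}=1,\quad c_1=9,\quad\zeta_1=0.
$$

The budget forces equality in (C.1), so $\gamma=1$, $P=b$ and $bt=1$. Constraint (5a) becomes $b/b_n+b_n/b\le2$, whose only solution is $b=b_n$. Thus $t=2$ in every iteration, and $f_n\ge1+9+2=12$.

On the other hand, bandwidths $(3/4,1/4)$ at SNR one in both directions are feasible and give round time $35/3$. ∎
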